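\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}_0}

\begin{document}

\title{A Short Proof of the Performance Bounds for Delay-Tolerant Constrained OCO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online convex optimization (OCO) under long-term constraints when the feedback on each decision arrives $\tau$ slots late. Wang, Liang, Dong, Boudreau, and Abou-zeid introduced the algorithm DTC-OCO for this problem and bounded its dynamic regret, static regret, and constraint violation. We give a short, self-contained proof of all three bounds, for the same algorithm and the same range of step-sizes. One identity replaces the drift analysis of the virtual queue. One potential accounts for the delay, both regularizers, and the motion of the benchmark. The queue is bounded by inspecting only the slot in which it peaks. No constant is lost, an additive term disappears from both regret bounds, and the benchmark may be any feasible sequence.
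\end{abstract}

\section{Introduction}

In online convex optimization (OCO), an agent commits to each decision before seeing the convex loss that it will incur. Its regret is its excess loss over a benchmark, which may be static or dynamic. For online gradient descent, both regrets are bounded by a brief argument that tracks the squared distance from the decision to the benchmark \cite{Zinkevich}.

Network control adds two difficulties. The decisions must meet time-varying constraints in the long run, and the feedback may be several slots old. Wang \emph{et al.} \cite{DTC} treated both with Delay-Tolerant Constrained-OCO (DTC-OCO), which combines a virtual queue with two regularizers. Their main result is a dynamic regret bound \cite[Thm.~4]{DTC}. It is accompanied by bounds on the static regret and the constraint violation \cite[Thms.~5 and~7]{DTC}.

The proof in \cite{DTC} carries the queue, the delay, and the benchmark through one chain of inequalities, at the end of which seven auxiliary sequences are summed. We show that these effects can be separated by estimating the optimal value of the per-slot problem from both sides. Our contributions are the following.
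\begin{itemize}
\item The upper estimate is the argument of \cite{Zinkevich}, applied to one potential built from a window of $\tau$ decisions. All it needs from the queue is that the multipliers are nonnegative.
\item The lower estimate involves neither the benchmark nor the length of the delay. It rests on an identity for the queue, obtained by expanding $(m-a)(m-b)=0$ for $m=\max\{a,b\}$.
\item The two estimates give a regret bound against every feasible sequence, which contains \cite[Thms.~4 and~5]{DTC}. The same identity, used in a single slot, gives \cite[Thm.~7]{DTC}.
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:problem} fixes the model. All three bounds are proved in Section~\ref{sec:main}, without appeal to any outside result. Section~\ref{sec:app} specializes them to networks, and Section~\ref{sec:conc} concludes.

\section{Related Work}
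\label{sec:related}

\begin{table*}[t]
\renewcommand{\arraystretch}{1.15}
\caption{Comparison of the Two Analyses of DTC-OCO}
\label{tab:comp}
\centering
\begin{tabular}{|l|l|l|}\hline
Task & Proof in \cite{DTC} & This paper\\\hline\hline
Queue dynamics & Drift bound, proved by cases & Expansion of one product\\\hline
Moving benchmark & Two estimates, at lags $\tau$ and $1$, with four auxiliary sequences & One Lipschitz potential\\\hline
Last $\tau$ slots & Separate estimate, costing $DR\tau$ & Not needed\\\hline
Static regret & Second pass through the proof & Special case\\\hline
Queue bound & Negative-drift threshold and a two-case induction & Optimality in one slot\\\hline
\end{tabular}
\end{table*}

The closest work is \cite{DTC}, which has a journal version \cite{DTCj}. Theorem numbers and comparisons, including those in Table~\ref{tab:comp}, refer to \cite{DTC}.

The form of the queue update is due to Yu and Neely, who used it for convex programs \cite{YN17,YN16} and for OCO with fixed constraints \cite{YN20}. Their queue inequalities and drift bound reappear in \cite{DTC} and, for one-slot delay, in \cite{Liu}. An equality equivalent to our queue identity occurs inside the proof of \cite[Lemma~6]{YN16}, where it is checked by cases and then weakened to the drift bound. We obtain it by factoring, and keep it in a symmetric form that can be used directly. As in these works, a regularizer absorbs the variation of the constraint values. That device is also familiar from extrapolated primal-dual methods \cite{CP,HA}.

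The treatment of a moving benchmark through its path length goes back to \cite{Zinkevich}. A classical remedy for delay is to interleave $\tau$ independent learners \cite{WO}, and the first part of our potential is the sum of their squared distances to the benchmark. We observe that this sum, with one added term, still works when the $\tau$ subsequences are coupled by a queue and a second regularizer.

Later algorithms address delayed constrained OCO through augmented Lagrangians \cite{ALM}, hard constraint violation through a doubly-bounded queue \cite{COLDQ}, and arbitrary feasible benchmarks under delay through optimistic meta-learning \cite{AIEC}. Their guarantees concern other update rules and do not give the bounds for DTC-OCO.

\section{Constrained OCO with Delayed Feedback}
\label{sec:problem}

\subsection{Problem Formulation}

Let $\X\subseteq\mathbb{R}^n$ be nonempty, compact, and convex. In slot $t=1,\dots,T$, the agent picks $x_t\in\X$. The loss $f_t:\mathbb{R}^n\to\mathbb{R}$ is convex, as is each entry $g_t^c$ of the constraint function $g_t:\mathbb{R}^n\to\mathbb{R}^C$. Both functions can first be used in slot $t+\tau$, where $\tau\ge1$ is an integer. The agent seeks a small total loss subject to $\sum_t g_t(x_t)\preceq0$.

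We write $\|\cdot\|$ for the Euclidean norm. On vectors, $\preceq$, $\max$, and $|\cdot|$ act entrywise. The gradient $\nabla f_t$ may be replaced by a subgradient throughout.

\subsection{Performance Metrics}

Call a sequence $z_1,\dots,z_T\in\X$ \emph{feasible} if $g_t(z_t)\preceq0$ for every $t$. The regret against it and its path length are
\begin{align*}
\mathrm{RE}(z)=\sum_{t=1}^T[f_t(x_t)-f_t(z_t)],\quad
\Delta_z=\sum_{t=2}^T\|z_t-z_{t-1}\|.
\end{align*}
The dynamic regret $\mathrm{RE}_{\mathrm d}(T)$ is the case $z_t=x_t^\star$, a minimizer of $f_t$ over $\{x\in\X:g_t(x)\preceq0\}$. The static regret $\mathrm{RE}_{\mathrm s}(T)$ is the case of the best constant feasible sequence, when one exists. The violation of constraint $c$ is $\mathrm{VO}^c(T)=\sum_{t=1}^Tg_t^c(x_t)$.

With $d_t=\max_{x\in\X}\|g_t(x)-g_{t-1}(x)\|$, the variation of the constraints is measured by
\begin{align*}
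\Delta_g=\sum_{t=2}^Td_t^2,\qquad \tilde\Delta_g=\sum_{t=2}^Td_t.
\end{align*}
In \cite{DTC}, these two sums and the path length start at $t=1$. Omitting the first term can only strengthen the bounds below.

\section{Analysis of Delay-Tolerant Constrained OCO}
\label{sec:main}

We first recall the algorithm, then prove the three bounds, and finally read off their growth rates.

\subsection{DTC-OCO Algorithm}

The algorithm of \cite{DTC} has step-sizes $\alpha,\eta,\gamma>0$. It starts from arbitrary $x_1,\dots,x_\tau\in\X$, with $Q_\tau=0$ and $g_0\equiv0$. In slot $s>\tau$, the decision $x_s$ minimizes
\begin{align*}
&\nabla f_{s-\tau}(x_{s-\tau})^\top(x-x_{s-\tau})\\
&\quad+\gamma[Q_{s-1}+\gamma g_{s-\tau-1}(x_{s-1})]^\top g_{s-\tau}(x)\\
&\quad+\alpha\|x-x_{s-\tau}\|^2+\eta\|x-x_{s-1}\|^2
\end{align*}
over $x\in\X$, and the virtual queue becomes
\begin{align*}
Q_s=\max\{-\gamma g_{s-\tau}(x_s),\;Q_{s-1}+\gamma g_{s-\tau}(x_s)\}.
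\end{align*}

For the analysis, let the recursion run until slot $T+\tau$. This uses only the functions of slots $1,\dots,T$ and leaves $x_1,\dots,x_T$ unchanged. We index each update by the feedback that it uses:
\begin{gather*}
y_t=x_{t+\tau},\qquad q_t=Q_{t+\tau},\qquad u_t=\gamma g_t(y_t),\\
\lambda_t=q_{t-1}+u_{t-1}.
\end{gather*}
Then $q_0=u_0=0$. For $t=1,\dots,T$, the point $y_t$ minimizes
\begin{align}
F_t(x)&=\nabla f_t(x_t)^\top(x-x_t)+\gamma\lambda_t^\top g_t(x)\notag\\
&\quad+\alpha\|x-x_t\|^2+\eta\|x-y_{t-1}\|^2\label{eq:F}
\end{align}
over $\X$, and
\begin{align}
q_t=\max\{-u_t,\;q_{t-1}+u_t\}.\label{eq:q}
\end{align}

\subsection{Regret and Constraint Violation Bounds}

We work under the assumptions of \cite{DTC}. Here $D,\beta,G,\epsilon,R$ are positive constants, and each condition holds for all $t\ge1$ and all $x,x'\in\X$.

\begin{assumption}
$\|\nabla f_t(x)\|\le D$.
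\end{assumption}

\begin{assumption}
$\|g_t(x)-g_t(x')\|\le\beta\|x-x'\|$ and $\|g_t(x)\|\le G$. Moreover, some $\tilde x_t\in\X$ has $g_t(\tilde x_t)\preceq-\epsilon\mathbf 1$.
\end{assumption}

\begin{assumption}
$\|x-x'\|\le R$.
\end{assumption}

The first lemma writes the constraint penalty $\lambda_t^\top u_t$ as a difference of two expressions of the same form.

\begin{lemma}\label{lm:queue}
For $1\le t\le T$, we have $q_t\succeq|u_t|$, $\lambda_t\succeq0$, and
\begin{align}
\lambda_t^\top u_t=q_t^\top(q_t-q_{t-1})-u_t^\top(u_t-u_{t-1}).\label{eq:id}
\end{align}
Consequently,
\begin{align}
\sum_{t=1}^T\lambda_t^\top u_t\ge-\frac12\sum_{t=1}^T\|u_t-u_{t-1}\|^2.\label{eq:sum}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $q_{t-1}\succeq0$, then (\ref{eq:q}) gives $q_t\succeq|u_t|\succeq0$. The first two claims thus follow from $q_0=u_0=0$. A maximum equals one of its two arguments, so
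\begin{align*}
0&=(q_t+u_t)^\top(q_t-q_{t-1}-u_t)\\
&=q_t^\top(q_t-q_{t-1})-u_t^\top(q_{t-1}+u_t).
\end{align*}
This is (\ref{eq:id}), since $q_{t-1}=\lambda_t-u_{t-1}$. Any sequence with $a_0=0$ satisfies
\begin{align*}
2\sum_{t=1}^Ta_t^\top(a_t-a_{t-1})=\|a_T\|^2+\sum_{t=1}^T\|a_t-a_{t-1}\|^2.
\end{align*}
Applying this to $q$ and to $u$, and using $\|q_T\|\ge\|u_T\|$, we get (\ref{eq:sum}).
\end{IEEEproof}

The second lemma is the standard growth property of a strongly convex function (see, e.g., \cite[Lemma~2.8]{SS}). We include its proof.

\begin{lemma}\label{lm:sc}
If $F-w\|\cdot\|^2$ is convex and $y$ minimizes $F$ over $\X$, then $F(y)\le F(z)-w\|z-y\|^2$ for all $z\in\X$.
\end{lemma}

\begin{IEEEproof}
For $0<p<1$,
\begin{align*}
0&\le F(y+p(z-y))-F(y)\\
&\le p[F(z)-F(y)]-wp(1-p)\|z-y\|^2.
\end{align*}
Divide by $p$ and let $p\to0$.
\end{IEEEproof}

We can now prove the main theorem.

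\begin{theorem}\label{thm:reg}
Let $\alpha,\gamma>0$ and $\eta\ge\gamma^2\beta^2$. Against every feasible sequence $z$, DTC-OCO satisfies
\begin{align}
\mathrm{RE}(z)&\le\frac{D^2}{4\alpha}T+\frac{\gamma^2G^2}{2}+\gamma^2\Delta_g\notag\\
&\quad+(\alpha\tau+\eta)(R^2+2R\Delta_z).\label{eq:reg}
\end{align}
In particular, (\ref{eq:reg}) bounds $\mathrm{RE}_{\mathrm d}(T)$ with $\Delta_z=\Delta_{x^\star}$, and $\mathrm{RE}_{\mathrm s}(T)$ with $\Delta_z=0$.
\end{theorem}

These two cases are \cite[Thms.~4 and~5]{DTC}, with the additive term $DR\tau$ removed from each.

\begin{IEEEproof}
We estimate $\sum_tF_t(y_t)$ from above and from below.

\emph{Upper estimate.} For $1\le t\le T+1$, define the potential
\begin{align*}
B_t(x)=\alpha\sum_{i=t}^{t+\tau-1}\|x-x_i\|^2+\eta\|x-y_{t-1}\|^2.
\end{align*}
Then
\begin{align}
F_t(y_t)&\stackrel{(a)}{\le}F_t(z_t)-(\alpha+\eta)\|z_t-y_t\|^2\notag\\
&\stackrel{(b)}{=}\nabla f_t(x_t)^\top(z_t-x_t)+\gamma\lambda_t^\top g_t(z_t)\notag\\
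&\qquad+B_t(z_t)-B_{t+1}(z_t)\notag\\
&\stackrel{(c)}{\le}f_t(z_t)-f_t(x_t)+B_t(z_t)-B_{t+1}(z_t).\label{eq:step}
\end{align}
Step $(a)$ is Lemma~\ref{lm:sc}, which applies because $\lambda_t\succeq0$. Step $(b)$ holds because advancing the window removes $x_t$ and adds $x_{t+\tau}=y_t$. Step $(c)$ uses the convexity of $f_t$ and $g_t(z_t)\preceq0\preceq\lambda_t$.

The potential is a sum of squared distances with total weight $W=\alpha\tau+\eta$. On $\X$, it therefore lies in $[0,WR^2]$ and is $2WR$-Lipschitz. Summing (\ref{eq:step}) gives
\begin{align}
\mathrm{RE}(z)+\sum_{t=1}^TF_t(y_t)
&\le B_1(z_1)+\sum_{t=2}^T[B_t(z_t)-B_t(z_{t-1})]\notag\\
&\le W(R^2+2R\Delta_z).\label{eq:upper}
\end{align}

\emph{Lower estimate.} Since $\alpha r^2-Dr\ge-D^2/(4\alpha)$ for every real $r$, the definition (\ref{eq:F}) gives
\begin{align*}
F_t(y_t)\ge-\frac{D^2}{4\alpha}+\lambda_t^\top u_t+\eta\|y_t-y_{t-1}\|^2.
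\end{align*}
For $t\ge2$, we have $\|u_t-u_{t-1}\|\le\gamma\beta\|y_t-y_{t-1}\|+\gamma d_t$. Together with $\eta\ge\gamma^2\beta^2$, this yields
\begin{align*}
\tfrac12\|u_t-u_{t-1}\|^2\le\eta\|y_t-y_{t-1}\|^2+\gamma^2d_t^2.
\end{align*}
For $t=1$, the left side is at most $\gamma^2G^2/2$. Hence, by (\ref{eq:sum}),
\begin{align}
\sum_{t=1}^TF_t(y_t)\ge-\frac{D^2}{4\alpha}T-\frac{\gamma^2G^2}{2}-\gamma^2\Delta_g.\label{eq:lower}
\end{align}
Subtracting (\ref{eq:lower}) from (\ref{eq:upper}) proves (\ref{eq:reg}).
\end{IEEEproof}

The identity (\ref{eq:id}) also gives the violation bound of \cite[Thm.~7]{DTC}. This is the only place where the points $\tilde x_t$ are needed.

\begin{theorem}\label{thm:vio}
Let $\alpha,\eta,\gamma>0$ and put $K=2\gamma^2G^2+DR+(\alpha+\eta)R^2$. For every constraint $c$, DTC-OCO satisfies
\begin{align}
\mathrm{VO}^c(T)\le2G+\frac{K}{\epsilon\gamma^2}+\tau\tilde\Delta_g+G\tau.\label{eq:vio}
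\end{align}
\end{theorem}

\begin{IEEEproof}
Choose $m\in\{1,\dots,T\}$ with $\|q_m\|$ largest. Then $q_m^\top(q_m-q_{m-1})\ge0$ by the Cauchy--Schwarz inequality, so
\begin{align*}
-2\gamma^2G^2\stackrel{(a)}{\le}\lambda_m^\top u_m
\stackrel{(b)}{\le}DR+(\alpha+\eta)R^2-\epsilon\gamma\|\lambda_m\|.
\end{align*}
Here $(a)$ follows from (\ref{eq:id}) and $\|u_m\|,\|u_{m-1}\|\le\gamma G$. Step $(b)$ follows from $F_m(y_m)\le F_m(\tilde x_m)$ and $\lambda_m^\top\mathbf 1\ge\|\lambda_m\|$. Thus $\|\lambda_m\|\le K/(\epsilon\gamma)$. By (\ref{eq:q}),
\begin{align*}
0\preceq q_m\preceq q_{m-1}+|u_m|=\lambda_m-u_{m-1}+|u_m|,
\end{align*}
and therefore $\|q_m\|\le2\gamma G+K/(\epsilon\gamma)$.

Let $N=\max\{T-\tau,0\}$. Setting aside the first $\tau$ slots, we have
\begin{align}
\mathrm{VO}^c(T)\le G\tau+\sum_{t=1}^N\frac{u_t^c}{\gamma}
+\sum_{t=1}^N[g_{t+\tau}^c(y_t)-g_t^c(y_t)].\label{eq:split}
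\end{align}
Since $u_t\preceq q_t-q_{t-1}$, the first sum is at most $q_N^c/\gamma\le\|q_m\|/\gamma$. The second is at most $\sum_{t=1}^N(d_{t+1}+\dots+d_{t+\tau})\le\tau\tilde\Delta_g$.
\end{IEEEproof}

\subsection{Discussion on the Bounds}

Suppose that $\Delta_{x^\star}=\mathcal O(T^\delta)$, $\Delta_g=\mathcal O(T^\nu)$, and $\tilde\Delta_g=\mathcal O(T^\kappa)$, with $\delta,\nu,\kappa\in[0,1]$.

\begin{corollary}\label{cor:rates}
Let $\theta\in[0,1]$, $\alpha=\tau^{-\frac12}T^{\frac{1-\theta}{2}}$, and $\eta=\gamma^2\beta^2$. If $\gamma=1$, then
\begin{align*}
\mathrm{RE}_{\mathrm d}(T)&=\mathcal O\big(\tau^{\frac12}T^{\frac{1+\theta}{2}}+\tau^{\frac12}T^{\frac{1-\theta}{2}+\delta}+T^\nu\big),\\
\mathrm{RE}_{\mathrm s}(T)&=\mathcal O\big(\tau^{\frac12}T^{\frac{1+\theta}{2}}+T^\nu\big),\\
\mathrm{VO}^c(T)&=\mathcal O\big(T^{\frac{1-\theta}{2}}+\tau T^\kappa\big).
\end{align*}
If the constraints are time-invariant and $\gamma^2=\alpha$, the regret bounds hold without $T^\nu$, and $\mathrm{VO}^c(T)=\mathcal O(\tau)$.
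\end{corollary}

\begin{IEEEproof}
Substitute $T/\alpha=\tau^{\frac12}T^{\frac{1+\theta}{2}}$ and $\alpha\tau=\tau^{\frac12}T^{\frac{1-\theta}{2}}\ge1$ into (\ref{eq:reg}) and (\ref{eq:vio}). In the last case, use $\Delta_g=\tilde\Delta_g=0$ and $\gamma^{-2}\le\tau^{\frac12}$.
\end{IEEEproof}

The choice $\theta=\delta$ gives the dynamic regret and violation rates of \cite[Cors.~8 and~10]{DTC}. The choice $\theta=0$ gives all of \cite[Cor.~9]{DTC}, including the static rate $\mathcal O(\tau^{\frac12}T^{\frac12}+T^\nu)$.

\begin{remark}
Corollaries~8 and~10 of \cite{DTC} also list a square-root static rate for $\theta=\delta$. When $\delta>0$, that rate does not follow from \cite[Thm.~5]{DTC}, and the static exponent in Corollary~\ref{cor:rates} cannot be lowered in the worst case. To see this, take $\tau=1$, $\X=[-1,1]$, and $g_t\equiv-1$, so that $\lambda_t=0$. Put $r=1/(4(\alpha+\eta))$ and $x_1=r$. Let $f_t(0)=0$, and let $f_t'(x)$ be $x/r$ clipped to $[-1,1]$. Then $x_{t+1}=x_t-2rf_t'(x_t)=-x_t$. Although $\Delta_{x^\star}=\Delta_g=0$, the static regret is $Tr/2$, which has order $T^{\frac{1+\theta}{2}}$. The three theorems of \cite{DTC} are unaffected.
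\end{remark}

\section{Application to Network Resource Allocation}
\label{sec:app}

In the network model of \cite[Sec.~V]{DTC}, the decision collects transmission and processing rates, and $g_t(x)=Ax+b_t$. The matrix $A$ encodes the topology, and $b_t$ is the vector of data arrivals. Under Assumptions 1--3, both theorems apply with $\beta$ the spectral norm of $A$ and $d_t=\|b_t-b_{t-1}\|$.

In this model the last sum in (\ref{eq:split}) telescopes. For $T>\tau$, it equals $\sum_{i=1}^{\tau}(b_{N+i}^c-b_i^c)$, which is at most $2G\tau$ because $b_s-b_t=g_s(x)-g_t(x)$ for any $x\in\X$. So $2G\tau$ may replace $\tau\tilde\Delta_g$ in (\ref{eq:vio}). With $\theta=0$ and $\gamma=1$, the violation is then $\mathcal O(T^{\frac12}+\tau)$, even if the variation of the arrivals grows linearly in $T$.

\section{Conclusions}
\label{sec:conc}

The guarantees of DTC-OCO follow from one identity and one potential. The potential reduces the delay and the double regularization to the usual analysis of gradient descent. The identity controls the constraint penalty when summed over time, and controls the queue when read at its peak. Together they recover the three theorems of \cite{DTC} in full, and extend the regret bound to every feasible benchmark sequence.

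\end{document}
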